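# The Price of Not Tuning a Random Walk Graph Sampler

Claude

*Autonomous unpublished manuscript*

***Abstract*—The rejection-controlled Metropolis-Hastings (RCMH) algorithm of Li, Yu, Qin, Mao and Jin interpolates between the re-weighted random walk and the Metropolis-Hastings walk through a parameter $\alpha\in[0,1]$, whose best value depends on the input. We determine how close to the best $\alpha$ a sampler can come without tuning. We call a sampler with $k$ walkers *untuned* if its stationary law is a fixed function of bounded-radius neighborhoods of the walkers. For estimating averages of bounded functions from a stationary start on graphs of maximum degree $\Delta$, every such sampler loses a factor $\Omega(\Delta^{1/(2k)}/k)$ in mean squared error on some input, whatever its memory, transition rule and estimator. We then give a sampler with $k$ coupled walkers whose asymptotic variance, on every input and for every $\alpha$, is at most $2k\Delta^{1/(2k)}$ times the sum of the asymptotic and independent-sample variances of RCMH. The exponent $1/(2k)$ is therefore exact. In particular, RCMH with $\alpha=1/2$ has the smallest worst-case loss among untuned single walks, up to a constant factor.**

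## I. Introduction

A crawler often has to estimate the average of a function over the nodes of a network that it can explore only along edges. The re-weighted random walk (RW) visits nodes in proportion to their degrees and corrects for this afterwards. The Metropolis-Hastings walk (MH) visits nodes uniformly, at the expense of rejecting moves.

Li, Yu, Qin, Mao and Jin [1] proposed two families that lie between degree-biased and uniform sampling. Their RCMH algorithm accepts a move from $u$ to $v$ with probability $\min\{1,(d_u/d_v)^\alpha\}$. Their generalized maximum-degree walk (GMD) pads small degrees up to a threshold $C$ with self-loops. They refine both with one step of memory, following [2]. The benefit depends on the parameter, and on the basis of four datasets they recommend $\alpha\in[0,0.3]$ and $C\in[0.3d_{\max},0.7d_{\max}]$.

A user who faces an unknown graph would prefer a balance that is good on every graph. We ask how good such a balance can be, if we allow any acceptance rule, more memory, look-ahead, better estimators and several interacting walkers.

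**Our contributions.** We define the *price* of a sampler as its worst-case loss against the best-tuned RCMH on graphs of maximum degree $\Delta$. Burn-in is free for both, and the number of steps tends to infinity. Section II gives the precise definitions. For $\Delta\ge20$ and an absolute constant $c>0$, we prove

$$\frac{c}{k}\,\Delta^{1/(2k)}\ \le\ \text{best price of an untuned $k$-walker sampler}\ \le\ 2k\,\Delta^{1/(2k)}. \tag{1}$$

The lower bound assumes only that the walkers move along edges, read the function locally, and have a stationary law given by a fixed local formula. The sampler need not be reversible or Markovian, and it may even know the graph. The upper bound is attained by a new *ladder* algorithm, which draws one neighbor per step and needs no global knowledge.

For one walker, (1) shows that RCMH with $\alpha=1/2$ cannot be improved by more than a constant factor in this measure, while every fixed $\alpha\le0.3$ has price $\Omega(\Delta^{0.7})$. Two coupled walkers achieve $\Theta(\Delta^{1/4})$, although running RW and MH side by side still costs $\Omega(\Delta^{1/2})$. We also treat partial tuning: if the sampler may be selected from $M$ settings, the exact exponent is $1/(2kM)$.

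**Organization.** Section II sets up the model. Section III proves the lower bound, and Section IV presents the ladder algorithm. Section V derives the consequences for fixed parameters and partial tuning. Section VI concludes.

**Further related work.** Chierichetti et al. [3] and Chierichetti and Haddadan [4] bound the query cost of crawling in terms of the mixing time and the average degree. In that worst case the maximum-degree walk is already optimal [4], so those bounds do not measure what tuning is worth. Our hard graphs use their idea of hiding many nodes behind a few edges, which also appears in [5].

RCMH is a form of importance tempering [6], [7]. The closest variance results are those of Franks and Vihola [8]. They compare two given reversible chains, one of them importance-corrected, and show by examples that either can be arbitrarily better. We use their variance measure, and our upper bound for $k=1$ is an instance of their comparison argument. To our knowledge, neither a lower bound for all untuned samplers nor the dependence on the number of walkers was known.

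Two further sources of ideas deserve credit. First, tempering chains can be slow at a first-order phase transition [9], [10], and non-adaptive cooling schedules can be defeated by placing a transition between their temperatures [11] (see [12] for a recent lower bound on non-adaptive partition function estimation). Our lower bound builds such a transition into a graph, in a way that obstructs every fixed joint law of the walkers. Second, the ladder algorithm sums over assignments of temperatures to walkers, as infinite swapping does [13]. Its estimator uses midpoint temperatures, as Huber's paired product estimator does [14], and the product $Q$ in Lemma 4.1 also governs the variance of that estimator.

## II. Background and Motivation

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes and degrees $d_u\le\Delta$. The goal is to estimate $\bar f=\frac1n\sum_u f(u)$ for a function $f:V\to[-1,1]$. The relaxation time of $G$ is $1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue of the simple random walk.

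**Variance of a reversible chain.** Let $(X_t)$ be a stationary, irreducible, reversible chain on a finite set, with kernel $P$. Let $g$ have mean zero, and take inner products with respect to the stationary law. Put

$$\Gamma(g)=\langle g,(I-P)^{-1}g\rangle=\sup_\varphi\big\{2\langle g,\varphi\rangle-\langle\varphi,(I-P)\varphi\rangle\big\}. \tag{2}$$

Then

$$T\,\mathbb E\Big(\frac1T\sum_{t=1}^Tg(X_t)\Big)^2\le2\Gamma(g), \tag{3}$$

and the left side tends to $2\Gamma(g)-\|g\|^2$. Indeed, a unit eigenfunction with eigenvalue $\lambda\in[-1,1)$ contributes
$$\frac{1+\lambda}{1-\lambda}-\frac{2\lambda(1+\lambda+\dots+\lambda^{T-1})}{T(1-\lambda)}\le\frac2{1-\lambda}.$$

**The benchmark.** For a positive function $\mu$ on $V$, define

$$\mathcal E_\mu(\varphi)=\sum_{uv\in E}\min\Big\{\frac{\mu(u)}{d_u},\frac{\mu(v)}{d_v}\Big\}(\varphi(u)-\varphi(v))^2,$$
$$R_\mu=\sup_\varphi\Big\{2\sum_u(f(u)-\bar f)\varphi(u)-\mathcal E_\mu(\varphi)\Big\}.$$

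We call the minimum the *conductance* of the edge. The definitions give, for every constant $\lambda>0$,

$$\mu\ge\lambda\mu'\quad\Longrightarrow\quad R_\mu\le R_{\mu'}/\lambda. \tag{4}$$

RCMH is the Metropolis walk for $\mu(u)=d_u^{1-\alpha}$, and it outputs the average of $f$ along its path with weights $1/\mu$. Write $|\mu|=\sum_u\mu(u)$. Its Dirichlet form is $\mathcal E_\mu/|\mu|$, and its error is asymptotically the time average of $g=(f-\bar f)|\mu|/(n\mu)$. We set

$$B_\alpha(G,f)=2\Gamma(g)=\frac{2|\mu|R_\mu}{n^2}=\sigma_\alpha^2+\|g\|^2. \tag{5}$$

Here $\sigma_\alpha^2$ is the asymptotic variance of RCMH, and $\|g\|^2$ is what that variance would be with independent samples. Rescaling $\mu$ does not change $B_\alpha$. The second term is included because $\sigma_0^2$ can vanish on a bipartite graph. It only strengthens our lower bound.

**Untuned samplers.** Fix a radius $r\ge0$. The *type* of a node is the isomorphism class of its rooted ball of radius $r$, with each node labeled by its degree in $G$.

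A *$k$-walker sampler* produces configurations $X_1,\dots,X_T\in V^k$. In each step, each walker stays or moves to a neighbor. The sampler reads $f$ only within distance $r$ of nodes occupied so far, and it outputs an estimate $\hat f_T$.

*Definition 2.1:* The sampler is *untuned* if there is a function $W\ge0$ such that, for every $G$, $f$, $T$ and $t\le T$,

$$\Pr[X_t=(u_1,\dots,u_k)]\ \propto\ W(\mathrm{type}(u_1),\dots,\mathrm{type}(u_k)).$$

The radius $r$ and the function $W$ may depend on $\Delta$ and $k$, but not on $G$, $f$ or $T$.

The initial configuration is drawn from this law at no cost, which models a discarded burn-in. The definition covers the following samplers.

- RW, MH, RCMH and GMD with fixed parameters have $W=d$, $1$, $d^{1-\alpha}$ and $\max\{d,C\}$. So do their non-backtracking and delayed-acceptance versions.
- RCMH with rejected steps deleted, and hence not charged, has $W=\sum_{v\sim u}\max\{d_u,d_v\}^{-\alpha}$.
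- Independent runs of these walks are untuned, as are frontier sampling [15] and parallel tempering with fixed temperatures (viewed as exchanging temperatures between walkers).

**The price.** Let $\mathcal C(\tau,b)$ be the set of pairs $(G,f)$ with maximum degree at most $\Delta$, relaxation time at most $\tau$, and $\min_{\alpha\in[0,1]}B_\alpha(G,f)\le b$.

*Definition 2.2:* The *price* of a sampler is

$$\sup_{\tau,b>0}\ \limsup_{T\to\infty}\ \frac Tb\sup_{(G,f)\in\mathcal C(\tau,b)}\mathbb E(\hat f_T-\bar f)^2 .$$

The class contains arbitrarily large graphs, so a sampler cannot succeed by visiting every node.

## III. The Lower Bound

**The basic idea.** We use a graph with many low-degree *islands* around a high-degree *sea*, and we hide one random sign on each island. A walker that goes from the sea to an island changes the number of walkers in the sea from some $j+1$ to $j$. This can happen often only if both numbers are likely under $W$. Each of the $k$ values of $j$ is balanced in this sense at just one ratio of island nodes to sea nodes, so we choose a ratio far from all of them. RCMH can match that ratio with a suitable $\alpha$.

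### A. Statement

Let $\Delta\ge20$ and $\Lambda=\Delta/10$. Call a type *low* if it is the type of a node of the infinite 10-regular tree, and *high* if it is that of the $\Delta$-regular tree. Let $W_j$ be the sum of $W$ over all $k$-tuples with $j$ high and $k-j$ low types. We have $W_0>0$, because the sampler is defined on 10-regular graphs of large girth. For an integer $p\in[1,\Lambda]$, set

$$q_j=\frac{W_jp^{-j}}{\sum_{l=0}^kW_lp^{-l}},\qquad \mathrm{ov}(p)=\sum_{j=0}^{k-1}\min\{q_j,q_{j+1}\}.$$

*Proposition 3.1:* Consider finitely many untuned $k$-walker samplers. Suppose that, for some integer $p\in[1,\Lambda]$ and some $\omega>0$, all of them satisfy $\mathrm{ov}(p)\le\omega$. Then there are $\alpha$, $\tau$ and $b$ such that, for every sufficiently large $T$, some graph $G$ has these properties:

1. Its degrees are $10$ and $\Delta$, its relaxation time is at most $\tau$, and $B_\alpha(G,f)\le b$ for every $f:V\to[-1,1]$.
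2. For each of the samplers, some such $f$ gives $\mathbb E(\hat f_T-\bar f)^2\ge10^{-7}\,b/(k\omega T)$.

We prove the proposition in Sections III-B to III-D. It yields the lower bound as follows.

*Theorem 3.2:* For $\Delta\ge20$, every untuned $k$-walker sampler has price at least $c\,\Delta^{1/(2k)}/k$, where $c>0$ is an absolute constant.

*Proof:* Let $s=\Lambda^{1/(2k)}$. For each $j$ with $W_j,W_{j+1}>0$, take the open interval of radius $\ln s$ around $\ln(W_{j+1}/W_j)$. These intervals have total length at most $\ln\Lambda$, so they miss some point $\ln x$ of the closed interval $[0,\ln\Lambda]$.

Put $p=\lfloor x\rfloor\ge x/2$. For each such $j$, the ratio $q_{j+1}/q_j=W_{j+1}/(pW_j)$ is at least $s$ or at most $2/s$. Hence
$$\min\{q_j,q_{j+1}\}\le\frac2s(q_j+q_{j+1}),$$
which also holds when $W_j$ or $W_{j+1}$ vanishes. Summing gives $\mathrm{ov}(p)\le4/s$. Now apply Proposition 3.1 and use $s\ge\Delta^{1/(2k)}/\sqrt{10}$. ■

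### B. The hard graph

Let $r$ be the largest radius of the given samplers. We need two facts about a uniformly random $d$-regular graph, for fixed $d\ge3$ and even order tending to infinity. Its second adjacency eigenvalue is at most $2\sqrt{d-1}+1$ with probability tending to one [16]. Its girth exceeds any fixed number with probability bounded away from zero [17]. So for all large even orders there is a $d$-regular graph with this eigenvalue bound and girth greater than $2r+4$.

A *piece* is obtained from such a graph, with $d\in\{10,\Delta\}$, by deleting some nodes at pairwise distance greater than $2r+4$. The former neighbors of deleted nodes are its *terminals*. Each terminal lacks exactly one edge, and distinct terminals are at distance greater than $2r+2$ within the piece.

For a function $\varphi$ on a piece $Y$, let $\varphi_Y$ be its mean and let $S_Y=\sum_{u\in Y}(\varphi(u)-\varphi_Y)^2$. Extend $\varphi-\varphi_Y$ by zero to the deleted nodes and apply the eigenvalue bound. Since all degrees in $Y$ are at least $d-1$, and $d\ge10$,

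$$\sum_{uv\in E(Y)}(\varphi(u)-\varphi(v))^2\ \ge\ \big(d-2-2\sqrt{d-1}\big)S_Y\ \ge\ \frac d5S_Y. \tag{6}$$

Let $m$ be a large odd integer and let $N\ge1$. We use the following pieces, with $N$ identical copies, indexed by $i$, of each of the last three.

| Piece | Degree | Deleted nodes | Remaining nodes |
|---|---|---|---|
| sea $H$ | $\Delta$ | $N$ | $Nm$ |
| island $I_i$ | $10$ | $p$ | $pm$ |
| low buffer $A_i$ | $10$ | $p+\Delta$ | bounded in terms of $\Delta,r$ |
| high buffer $A_i'$ | $\Delta$ | $11$ | bounded in terms of $\Delta,r$ |

For large $m$ and every $N$, the deleted nodes can be chosen greedily. For each $i$, we join the pieces in three steps.

1. Match the $10p$ terminals of $I_i$ to $10p$ terminals of $A_i$. We call the latter the *inner gates*.
2. Match the other $10\Delta$ terminals of $A_i$ to $10\Delta$ terminals of $A_i'$.
3. Add two new nodes, the *outer gates*. Join the first to $\lceil\Delta/2\rceil$ of the $\Delta$ unused terminals of $A_i'$, and to $\lfloor\Delta/2\rfloor$ of the $\Delta$ terminals left by the $i$-th deleted node of the sea. Join the second to the rest of these two sets.

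The resulting graph $G$ is simple and connected, and its degrees are $10$ and $\Delta$. The *connector* $K_i$ consists of $A_i$, $A_i'$ and the two outer gates. Its size $c_1$ does not depend on $m$ or $N$. We take $m\ge\max\{c_1,\Delta\}$, so that $Npm\le n\le3Npm$.

A cycle that is not contained in one piece contains a path, within some piece, between two distinct terminals. Hence $G$ has girth greater than $2r+2$. Only the edges of step 2 join nodes of different degrees, and they are at distance greater than $2r+2$ from all gates. It follows that **island nodes and inner gates have the low type, and sea nodes and outer gates have the high type.**

### C. Tuned RCMH is accurate

Choose $\alpha\in[0,1]$ with $\Lambda^{1-\alpha}=p$.

*Lemma 3.3:* The graph $G$ has relaxation time at most $7m\Delta$, and $B_\alpha(G,f)\le420m$ for every $f:V\to[-1,1]$.

*Proof:* Scale $\mu\propto d^{1-\alpha}$ so that it equals $10$ on nodes of degree $10$ and $10p$ on nodes of degree $\Delta$. Edges between two nodes of degree $10$ then have conductance $1$. All other edges have conductance $\eta=10p/\Delta\le1$. Let $\varphi$ satisfy $\varphi_H=0$, and write $\mathcal E=\mathcal E_\mu(\varphi)$. We claim that

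$$\sum_u\varphi(u)^2\le7m\,\mathcal E. \tag{7}$$

By (6), the edges inside a piece $Y$ contribute at least $2S_Y$ to $\mathcal E$.

Next we compare the means of consecutive pieces. The pairs $(I_i,A_i)$, $(A_i,A_i')$ and $(A_i',H)$ are joined by $10p$, $10\Delta$ and $2\lfloor\Delta/2\rfloor$ paths of length at most two, respectively. All these paths can be taken edge-disjoint and with distinct endpoints. For each pair, the number of paths times the conductance of their edges is at least $5p$. A path from $u\in Y$ to $v\in Y'$ gives

$$(\varphi_Y-\varphi_{Y'})^2\le4\Big[(\varphi_Y-\varphi(u))^2+\sum_{xy\text{ on the path}}(\varphi(x)-\varphi(y))^2+(\varphi(v)-\varphi_{Y'})^2\Big].$$

Multiply by the conductance, which is at most $1$, and sum over all paths. The result is $5p\sum(\varphi_Y-\varphi_{Y'})^2\le4\mathcal E$, where the sum runs over all $3N$ pairs.

Each of $\varphi_{I_i},\varphi_{A_i},\varphi_{A_i'}$ is a sum of at most three of the differences with index $i$. Therefore
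$$\sum_Y|Y|\varphi_Y^2\le(pm+c_1)\cdot3\mathcal E/p\le6m\mathcal E.$$
Adding $\sum_YS_Y\le\mathcal E/2$ accounts for all nodes in pieces.

For each outer gate $z$, pick a neighbor $u$ in the sea and use $\varphi(z)^2\le2\varphi(u)^2+2(\varphi(z)-\varphi(u))^2$. These neighbors are distinct, so the outer gates contribute at most $2S_H+2\mathcal E/\eta\le(1+\Delta/5)\mathcal E$. Since $m\ge\Delta\ge20$, the claim (7) follows.

Adding a constant to $\varphi$ does not change the expression defining $R_\mu$. So (7) gives $R_\mu\le7m\sum_u(f(u)-\bar f)^2\le7mn$. Also $|\mu|\le10Npm+10pN(m+c_1)\le30n$. By (5), $B_\alpha\le420m$.

Finally, all conductances are at most $1$, so (7) gives $\sum_ud_u\varphi(u)^2\le7m\Delta\sum_{uv\in E}(\varphi(u)-\varphi(v))^2$. This bounds the relaxation time. ■

### D. An untuned sampler visits few islands

*Lemma 3.4:* If $m$ is sufficiently large and $T\ge m/\omega$, then for every $N$ and every $f$, each of the given samplers visits at most $\nu=12k\omega T/m$ islands in expectation.

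*Proof:* Suppose a walker visits $I_i$ without having started in $I_i\cup K_i$. Then it makes a *passage*: a run of consecutive times in $K_i$ that begins at an outer gate, just after leaving the sea, and ends at an inner gate, just before entering $I_i$. So the number of visited islands is at most $k$ plus the number of passages.

Call a time *crowded* if at least two walkers are in connectors. The normalizing constant in Definition 2.1 is at least
$$\sum_{l=0}^kW_l(Npm)^{k-l}(Nm)^l=(Npm)^k\sum_{l=0}^kW_lp^{-l}. \tag{8}$$
At most $k^2(c_1N)^2n^{k-2}$ configurations are crowded. The function $W$ is bounded, because there are finitely many types, and $W_0>0$. Hence each time is crowded with probability at most $c_2/m^2$, where $c_2$ does not depend on $m$, $N$ or $T$. A time belongs to at most $k$ passages. So the expected number of passages that contain a crowded time is at most $kc_2T/m^2$.

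During any other passage, the remaining walkers stay outside all connectors. No edge joins the sea to an island, so the number $j$ of these walkers in the sea is constant. Let $U_j$ be the event that one walker is at an inner gate, $j$ walkers are in the sea, and the rest are on islands. Define $O_j$ in the same way with an outer gate. The passage begins at a time when $O_j$ holds and ends at a time when $U_j$ holds. Different passages of this kind use different times.

Inner gates have the same type as island nodes, and their number is $10/m$ times the number of island nodes. Outer gates have the same type as sea nodes, and the corresponding ratio is $2/m$. By (8), at every time,

$$\Pr[U_j]\le\frac{10(k-j)}m\,q_j,\qquad\Pr[O_j]\le\frac{2(j+1)}m\,q_{j+1}.$$

The expected number of these passages with value $j$ is therefore at most $(10kT/m)\min\{q_j,q_{j+1}\}$. In total, the expected number of visited islands is at most
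$$k+\frac{10k\omega T}m+\frac{kc_2T}{m^2}.$$
This is at most $\nu$ once $m\ge c_2/\omega$ and $T\ge m/\omega$. ■

*Proof of Proposition 3.1:* Fix $m$ as in Lemma 3.4, and put $\tau=7m\Delta$ and $b=420m$. Property 1 is Lemma 3.3.

For property 2, let $J_i$ be the set of nodes of $I_i$ at distance greater than $r$ from $A_i$. By taking $m$ large, we may assume $|J_i|\ge pm/2$. Let $f=\xi_i$ on $J_i$ and $f=0$ elsewhere, where the $\xi_i\in\{-1,1\}$ are independent. Then $\bar f=\kappa N^{-1}\sum_i\xi_i$, where $\kappa=N|J_1|/n\in[1/6,1]$. A sampler can read $\xi_i$ only by visiting $I_i$.

Let $\theta=(6\nu)^{-1/2}\le1/2$, and consider the two hypotheses $\mathbb E\xi_i=\theta$ and $\mathbb E\xi_i=-\theta$. One sign has Kullback-Leibler divergence $\theta\ln\frac{1+\theta}{1-\theta}\le3\theta^2$ between them. Fix the sampler's random choices and reveal each sign when its island is first visited. By the chain rule and Lemma 3.4, the two laws of $\hat f_T$ have divergence at most $3\theta^2\nu=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

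Since $(x-\kappa\theta)^2+(x+\kappa\theta)^2\ge2\kappa^2\theta^2$ for all $x$, under one of the hypotheses we have $\mathbb E(\hat f_T-\mathbb E\bar f)^2\ge\kappa^2\theta^2/2$. The variance of $\bar f$ is at most $1/N$. Under that hypothesis, for $N$ large in terms of $\nu$,

$$\mathbb E(\hat f_T-\bar f)^2\ \ge\ \frac{\kappa^2\theta^2}4-\frac1N\ \ge\ \frac{\theta^2}{150}=\frac m{10800\,k\omega T}\ \ge\ \frac{10^{-7}\,b}{k\omega T}.$$

Some fixed choice of signs has at least this error. ■

## IV. The Ladder Algorithm

**The basic idea.** Write $Z(\beta)=\sum_ud_u^\beta$. By (4), a Metropolis walk for the mixture $\sum_jd^{\beta_j}/Z(\beta_j)$ competes with RCMH at every $\alpha=1-\beta_j$. The obstacle is that the constants $Z(\beta_j)$ are unknown. We let $k-1$ *helpers* supply random substitutes for them through their current degrees, while a *leader* walks on the resulting random mixture and collects the samples. The joint law is designed so that the losses caused by the helpers telescope.

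### A. The algorithm

We describe a ladder that covers the exponents $\beta=1-\alpha$ in an interval $[a,a+2kh]\subseteq[0,1]$. The *standard ladder* has $a=0$ and $h=1/(2k)$. Put
$$\beta_j=a+(2j-1)h\quad(1\le j\le k),\qquad\gamma_i=a+2ih\quad(1\le i<k).$$
Let $u$ be the position of the leader. Let $z=(z_1,\dots,z_{k-1})$ be the positions of the helpers, and write $D_i=d_{z_i}$. Define

$$\lambda_j(z)=\prod_{i<j}D_i^{-h}\prod_{i\ge j}D_i^{h},\qquad\mu_z(u)=\sum_{j=1}^k\lambda_j(z)\,d_u^{\beta_j},$$
$$\psi(z)=\prod_{i=1}^{k-1}D_i^{\gamma_i},\qquad W(u,z)=\psi(z)\,\mu_z(u).$$

**Algorithm 1** Ladder algorithm for graph sampling

1: $x=(u,z)\leftarrow$ configuration after burn-in; $F\leftarrow0$; $L\leftarrow0$;
2: **for** $t=1,\dots,T$ **do**
3: $\quad F\leftarrow F+f(u)/\mu_z(u)$; $\ L\leftarrow L+1/\mu_z(u)$;
4: $\quad$ Pick the leader with probability $1/2$, and otherwise a uniform helper (if $k=1$, pick the leader);
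5: $\quad$ Let $v$ be its node, and draw a uniform neighbor $v'$ of $v$;
6: $\quad$ Let $x'$ be $x$ with this walker moved to $v'$;
7: $\quad$ With probability $\min\{1,\,W(x')d_v/(W(x)d_{v'})\}$, set $x\leftarrow x'$;
8: **return** $F/L$;

The chain is irreducible and reversible with stationary law proportional to $W$, so the sampler is untuned with $r=0$. Each step takes $O(k)$ arithmetic operations. For $k=1$, the standard ladder is RCMH with $\alpha=1/2$.

Since $\gamma_i-h=\beta_i$ and $\gamma_i+h=\beta_{i+1}$, the $j$-th term of $W$ is
$$d_u^{\beta_j}\prod_{i<j}D_i^{\beta_i}\prod_{i\ge j}D_i^{\beta_{i+1}}.$$
It uses each exponent $\beta_1,\dots,\beta_k$ exactly once. All $k$ terms therefore have the same total mass on every graph, and

$$|W|=\sum_{u,z}W(u,z)=k\prod_{j=1}^kZ(\beta_j),\qquad|\psi|=\sum_z\psi(z)=\prod_{i=1}^{k-1}Z(\gamma_i). \tag{9}$$

### B. Theoretical analysis

*Lemma 4.1:* For every $\beta\in[a,a+2kh]$ there is a positive function $\lambda(z)$ such that $\mu_z(u)\ge\lambda(z)d_u^\beta$ for all $u,z$, and

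$$K:=\frac{|W|}{|\psi|^2Z(\beta)}\sum_z\frac{\psi(z)}{\lambda(z)}\ \le\ k\Delta^h.$$

*Proof:* For $1\le l\le2k$, let $\rho_l=Z(a+lh)/Z(a+(l-1)h)$. The function $Z$ is log-convex and the degrees lie in $[1,\Delta]$. Hence $1\le\rho_1\le\dots\le\rho_{2k}\le\Delta^h$. Put

$$Q=\prod_{i=1}^{k-1}\frac{Z(\beta_i)Z(\beta_{i+1})}{Z(\gamma_i)^2}=\prod_{i=1}^{k-1}\frac{\rho_{2i+1}}{\rho_{2i}}.$$

We evaluate $K$ by (9) in three cases.

(1) Suppose $\beta\le\beta_1$. Take $\lambda=\lambda_1$, which is valid because $d_u^{\beta_1}\ge d_u^\beta$. Then $\psi/\lambda=\prod_iD_i^{\beta_i}$, so
$$K=kQ\,Z(\beta_1)/Z(\beta)\le kQ\rho_1.$$

(2) Suppose $\beta_j\le\beta\le\beta_{j+1}$ for some $j<k$. The sum $\mu_z(u)$ is at least any weighted geometric mean of its terms $j$ and $j+1$. Since $\lambda_{j+1}=\lambda_jD_j^{-2h}$, we may take $\lambda=\lambda_jD_j^{\beta_j-\beta}$. Then
$$\frac\psi\lambda=D_j^\beta\prod_{i<j}D_i^{\beta_{i+1}}\prod_{i>j}D_i^{\beta_i},$$
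whose sum over $z$ is $Z(\beta)\prod_{l=2}^{k-1}Z(\beta_l)$. Thus $K=kQ$.

(3) Suppose $\beta\ge\beta_k$. Take $\lambda=\lambda_k\Delta^{\beta_k-\beta}$. Then $\psi/\lambda=\Delta^{\beta-\beta_k}\prod_iD_i^{\beta_{i+1}}$. Because $\Delta^\beta/Z(\beta)$ is nondecreasing in $\beta$,
$$K=kQ\,\Delta^{\beta-\beta_k}Z(\beta_k)/Z(\beta)\le kQ\,\Delta^h/\rho_{2k}.$$

Both $\rho_1$ and $\Delta^h/\rho_{2k}$ are at least $1$. So in every case

$$K\le kQ\,\rho_1\frac{\Delta^h}{\rho_{2k}}=k\Delta^h\prod_{i=1}^k\frac{\rho_{2i-1}}{\rho_{2i}}\le k\Delta^h.\qquad■$$

*Theorem 4.2:* For every connected graph of maximum degree at most $\Delta$, every $f$, and every $\alpha$ with $1-\alpha\in[a,a+2kh]$, Algorithm 1 is consistent and has asymptotic variance at most $2k\Delta^hB_\alpha(G,f)$.

*Proof:* Define
$$w(u,z)=\frac{|W|}{n|\psi|\,\mu_z(u)},\qquad g(u,z)=(f(u)-\bar f)\,w(u,z).$$
The stationary law multiplied by $w$ is $\psi(z)/(n|\psi|)$, a probability law under which $u$ is uniform. So $w$ has mean $1$ and $g$ has mean $0$. The error of the algorithm is $\bar g_T/\bar w_T$, a ratio of time averages. By the ergodic theorem and (3), the estimate is consistent and has asymptotic variance at most $2\Gamma(g)$.

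For any function $\varphi(u,z)$,
$$\langle g,\varphi\rangle=\frac1{n|\psi|}\sum_z\psi(z)\sum_u(f(u)-\bar f)\varphi(u,z).$$
Keeping only the moves of the leader in the Dirichlet form gives
$$\langle\varphi,(I-P)\varphi\rangle\ge\frac1{2|W|}\sum_z\psi(z)\,\mathcal E_{\mu_z}(\varphi(\cdot,z)).$$
We substitute these into (2) and maximize separately for each $z$. Then we apply (4), (5) and Lemma 4.1 with $\beta=1-\alpha$:

$$\Gamma(g)\le\frac{2|W|}{n^2|\psi|^2}\sum_z\psi(z)R_{\mu_z}\le K\,\frac{2Z(\beta)R_{d^\beta}}{n^2}\le k\Delta^hB_\alpha(G,f). \tag{10}$$

This proves the theorem. ■

*Theorem 4.3:* The standard ladder has price at most $2k\Delta^{1/(2k)}$.

*Proof:* It remains to control the denominator uniformly over graphs of relaxation time at most $\tau$. The error never exceeds $2$. So for $0<\varepsilon<1$, (3) gives

$$\mathbb E(\hat f_T-\bar f)^2\le\frac{2\Gamma(g)}{(1-\varepsilon)^2T}+4\Pr[\bar w_T<1-\varepsilon]. \tag{11}$$

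The functions $W$ and $w$ are bounded above and below by positive constants that depend only on $\Delta$ and $k$. Compare our chain with the one that moves a uniformly chosen walker by a simple random walk step, whose spectral gap is at least $1/(k\tau)$. The stationary laws and the Dirichlet forms of the two chains agree up to factors that depend only on $\Delta$ and $k$. Hence our chain has spectral gap at least some $\delta=\delta(\Delta,k,\tau)>0$.

For a stationary irreducible reversible chain with gap at least $\delta$, the time average of a $[0,1]$-valued function deviates from its mean by $\varepsilon'$ with probability $O(e^{-\Omega(\delta\varepsilon'^2T)})$ [18]. So the last term of (11) is $o(1/T)$, uniformly over the class. Now use (10) with the best $\alpha$, and let $\varepsilon\to0$. ■

Theorems 3.2 and 4.3 together prove (1). In particular, $\lceil\ln\Delta\rceil$ walkers give price $O(\log\Delta)$, and $\Theta(\log\Delta/\log\log\Delta)$ walkers are necessary and sufficient for an untuned sampler to have polylogarithmic price.

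## V. Consequences for Parameter Choice

Throughout this section, $\Delta\ge20$.

### A. Fixed parameters

*Corollary 5.1:* The following lower bounds hold for every estimator.

1. A single walker with $W=d^{1-\alpha}$, for a fixed $\alpha\in[0,1]$, has price $\Omega(\Delta^{\max\{\alpha,1-\alpha\}})$. RCMH attains this order.
2. GMD with $C=\Delta/2$ has price $\Omega(\Delta)$, whether or not self-loops count as steps.
3. RW and MH run side by side, independently, have price $\Omega(\sqrt\Delta)$.

*Proof:* (1) Here $q_1/q_0=\Lambda^{1-\alpha}/p$. So $\mathrm{ov}(1)\le\Lambda^{\alpha-1}$ and $\mathrm{ov}(\lfloor\Lambda\rfloor)\le2\Lambda^{-\alpha}$, and Proposition 3.1 applies. Conversely, the ratio $d^{1-\alpha}/d^{1-\alpha'}$ varies over the nodes by a factor of at most $\Delta^{|\alpha-\alpha'|}$. By (4) and (5), $B_\alpha\le\Delta^{|\alpha-\alpha'|}B_{\alpha'}$. The argument of Theorem 4.3 turns this into the bound on the price.

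(2) If self-loops count, then $q_1/q_0=2/p$, so $\mathrm{ov}(\lfloor\Lambda\rfloor)\le4/\Lambda$. If they do not, the walk is RW, which is the case $\alpha=0$ of part 1.

(3) Here $(W_0,W_1,W_2)=(10,10+\Delta,\Delta)$. So $\mathrm{ov}(p)\le(q_0+q_2)/q_1\le p/\Lambda+1/p$. Take $p=\lfloor\sqrt\Lambda\rfloor$. ■

Part 3 supports the thesis of [1] in a strong form. On some graphs, a tuned RCMH beats every estimator built from an RW run and an MH run, in the worst case over $f$, by a factor of order $\sqrt\Delta$.

### B. Partial tuning

A *sampler with $M$ settings* is a list of $M$ untuned $k$-walker samplers together with a tuner. The tuner is given the graph $G$ and a value $\alpha$ with $B_\alpha(G,f)\le b$, but not $f$, and it selects the setting to run. The price is defined as before, with the inner supremum taken over all such triples $(G,f,\alpha)$.

*Theorem 5.2:* The best price of a $k$-walker sampler with $M$ settings lies between $c\,\Delta^{1/(2kM)}/k$ and $2k\Delta^{1/(2kM)}$.

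*Proof:* The settings have at most $kM$ ratios $W_{j+1}/W_j$ in total. The proof of Theorem 3.2 with $s=\Lambda^{1/(2kM)}$ gives one integer $p$ with $\mathrm{ov}(p)\le4/s$ for all settings. Proposition 3.1 then provides a single pair $(G,\alpha)$ that is hard for each of them.

For the upper bound, use the $M$ ladders with $h=1/(2kM)$ and $a=0,1/M,\dots,(M-1)/M$. The tuner selects one whose interval contains $1-\alpha$. The proof of Theorem 4.3 applies unchanged. ■

Thus doubling the number of walkers has the same effect on the exponent as one bit of perfectly informed tuning.

## VI. Conclusion

For $k$ walkers with a fixed local stationary law, the worst-case loss against the best-tuned RCMH is $\Delta^{1/(2k)}$, up to factors polynomial in $k$. Among such single walks, RCMH with $\alpha=1/2$ already has the optimal order, and memory, look-ahead and post-processing do not improve it. Coupled walkers do, and the ladder algorithm attains the optimal exponent.

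These are worst-case asymptotic statements with unoptimized constants. They do not contradict the good behavior of small $\alpha$ on the datasets of [1], and they do not bound burn-in. Our two bounds differ by a factor of order $k^2$. The lower bound does not cover samplers that adapt their law freely to the graph, or chains whose stationary law has no local formula. Whether a finite-memory chain of the latter kind can beat the exponent $1/(2k)$ remains open.
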